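# A Short Proof of Ideal Downward Refinement in the $\mathcal{EL}$ Description Logic

Claude

*Autonomous unpublished manuscript*

**Keywords:** Refinement Operators, Description Logics, EL, Role Depth, Concept Learning

## Abstract

Lehmann and Haase showed that $\mathcal{EL}$, over a finite signature with hierarchies of concept and role names, has an ideal downward refinement operator. We give a proof that needs no structural characterisation of subsumption. To refine $C$ into $D$, one conjoins $C$ with ever deeper truncations of $D$. Each step is proper because a model equipped with a counter can tell role depths apart. On satisfiable concepts, the argument also covers disjointness, domain and range axioms. For consistent hierarchies, a further induction gives the theorem for Lehmann and Haase's own operator, whose subtree search we read as the set of results it eventually finds.

## 1. Introduction

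Many algorithms for learning description logic concepts start from a general hypothesis and specialise it with a refinement operator. An operator is *ideal* if it offers finitely many choices at each step, always specialises strictly, and can reach every specialisation. Expressive logics such as $\mathcal{ALC}$ have no such operator (Lehmann & Hitzler, 2008). For $\mathcal{EL}$ with a finite signature and inclusions between names, Lehmann and Haase (2009, Theorem 3.4) showed that a certain operator $\rho^*$ is ideal.[^1]

Their treatment rests on the characterisation of subsumption by simulations between trees. So does the later one through neighbours in the subsumption order (Kriegel, 2018; 2021). We show that this characterisation can be dropped. Suppose that $C$ has role depth $n$ and subsumes a deeper satisfiable concept $D$, and write $D|_k$ for $D$ cut off at depth $k$. The sequence

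$$C,\quad C\sqcap D|_{n+1},\quad C\sqcap D|_{n+2},\quad\ldots,\quad C\sqcap D$$

descends to $D$ by the meaning of conjunction, and its depth grows by one at each step. It only remains to see that concepts of different depths are inequivalent and that each depth holds finitely many concepts.

The contributions, all for finite signatures, are these:

- A short proof that ideal operators exist on the satisfiable concepts. It allows inclusions between names, and disjointness, domain and range axioms stated with names.
- A self-contained proof that $\rho^*$ itself is ideal in its original setting of consistent knowledge bases with inclusions only. Section 3.2 fixes the reading of its definition.

Section 2 provides notation and two lemmas, and Section 3 proves ideality. Section 4 compares the proof with earlier ones, Section 5 gives credit, and Section 6 concludes. Two routine verifications are in the appendix. No proof relies on a cited result.

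[^1]: Statement numbers and remarks on the definition of $\rho$ refer to the manuscript version with an appendix. The proceedings version may differ.

## 2. Preliminaries

### 2.1. The $\mathcal{EL}$ Description Logic

Fix finite sets $N_C$ of concept names and $N_R$ of role names. A *concept* is a finite conjunction of *atoms*, and an atom is a concept name or a restriction $\exists r.C$ with *filler* $C$. The empty conjunction is $\top$, and the order of conjuncts is ignored. The *nodes* of a concept are the concept itself and, recursively, the nodes of its fillers. Concepts are thus the labelled trees used by Lehmann and Haase.

An interpretation $\mathcal I$ assigns subsets of a domain $\Delta^{\mathcal I}$ to concept names and binary relations to role names. Conjunction is intersection, and $(\exists r.C)^{\mathcal I}$ consists of the elements with an $r$-successor in $C^{\mathcal I}$.

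A *knowledge base* $\mathcal K$ is a finite set of axioms of five kinds:

- inclusions between concept names and inclusions between role names;
- disjointness axioms $A\sqcap B\equiv\bot$;
- axioms $domain(r)=A$ and $range(r)=A$.

Here $A,B\in N_C$. Inclusions may be read as strict or non-strict containment, and our proofs cover both readings.

We fix a $\mathcal K$ that has a model. Then $C\sqsubseteq D$ means that $C^{\mathcal I}\subseteq D^{\mathcal I}$ in all models of $\mathcal K$, and likewise for roles. The induced equivalence is $\equiv$, and the strict part is $\sqsubset$. A concept is *satisfiable* if it is non-empty in some model.

We compare atoms as follows:

$$A\le B \iff A\sqsubseteq B,\qquad\quad \exists r.C\le\exists s.D\iff r\sqsubseteq s\text{ and }C\sqsubseteq D.$$

A name and a restriction are incomparable. The semantics immediately gives:

**(F)** $\sqsubseteq$ is a quasi order in which $\top$ is greatest and $\sqcap$ is a greatest lower bound, and $a\le b$ implies $a\sqsubseteq b$.

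In particular, deleting a conjunct at any node generalises a concept.

The *role depth* $d(C)$ is the greatest nesting depth of restrictions in $C$. The *truncation* $C|_k$ is obtained by deleting every restriction that lies inside $k$ others. Hence

$$d(C|_k)=\min(k,d(C)),\qquad C|_{k+1}\sqsubseteq C|_k,\qquad C|_{d(C)}=C. \tag{1}$$

### 2.2. Downward Refinement Operators

A *downward refinement operator* on a set $Q$ of concepts assigns to each $C\in Q$ a set $\psi(C)\subseteq Q$ of concepts subsumed by $C$. A *$\psi$-chain* is a sequence $C_0,\dots,C_l$ with $C_{i+1}\in\psi(C_i)$. The operator is

- *finite* if every $\psi(C)$ is finite;
- *proper* if $D\in\psi(C)$ implies $D\sqsubset C$;
- *complete* if, whenever $D\sqsubset C$ in $Q$, some $\psi$-chain leads from $C$ to a concept equivalent to $D$.

It is *ideal* if it has all three properties. Following Lehmann and Haase, we write $\sup P$ for the set of maximal elements of $P$.

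### 2.3. Minimal $\mathcal{EL}$ Concepts

A concept is *minimal* if no node has two conjuncts $a,b$ with $a\le b$. Two occurrences of the same atom count as two conjuncts.[^2] Let $M$ be the set of minimal satisfiable concepts. The ideality proof needs two lemmas. The first is standard and is proved in the appendix.

[^2]: This is Definition 2.4 of Lehmann and Haase. They require the set of names at a node to have least size among equivalent sets, comparing sets name by name. This says that it is an antichain: a superfluous name can be dropped, and a set equivalent to an antichain contains an equivalent of each of its members.

**Lemma 2.1** *Every satisfiable concept is equivalent to a member of $M$. For each $n$, only finitely many members of $M$ have depth at most $n$.*

**Lemma 2.2** *If $C$ is satisfiable and $C\sqsubseteq D$, then $d(D)\le d(C)$. In particular, equivalent satisfiable concepts have equal depth.*

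**Proof** Take a model $\mathcal I$ and an element $x\in C^{\mathcal I}$. We add a counter that drops by one along each edge. On the domain $\Delta^{\mathcal I}\times\mathbb N$, put

$$A^{\mathcal J}=A^{\mathcal I}\times\mathbb N,\qquad r^{\mathcal J}=\{((y,k+1),(z,k))\mid (y,z)\in r^{\mathcal I},\ k\ge 0\}.$$

Each of the five kinds of axiom passes from $\mathcal I$ to $\mathcal J$, so $\mathcal J$ is a model. Conjunction takes the maximum of depths and a restriction adds one, so induction on $E$ gives

$$E^{\mathcal J}=E^{\mathcal I}\times\{k\mid k\ge d(E)\}.$$

Thus $(x,d(C))\in C^{\mathcal J}\subseteq D^{\mathcal J}$, which implies $d(C)\ge d(D)$. ■

## 3. An Ideal $\mathcal{EL}$ Refinement Operator

We first prove ideality for two operators defined by depth alone. We then show that the second is $\rho^*$ when $\mathcal K$ contains only inclusions.

### 3.1. Definition of the Operator

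**Definition 3.1** For $C\in M$, let

$$\delta(C):=\{D\in M\mid D\sqsubset C,\ d(D)\le d(C)+1\},\qquad \delta^*(C):=\sup\delta(C).$$

**Proposition 3.2** *The operator $\delta$ is ideal on $M$. If $D\sqsubset C$ in $M$, a $\delta$-chain with at most $\max(1,d(D)-d(C))$ steps leads from $C$ to $D$.*

**Proof** The operator is proper by definition and finite by Lemma 2.1. Let $D\sqsubset C$, with $n=d(C)$ and $m=d(D)$. If $m\le n+1$, then $D\in\delta(C)$. Otherwise (F) and (1) give

$$C\ \sqsupseteq\ C\sqcap D|_{n+1}\ \sqsupseteq\ \cdots\ \sqsupseteq\ C\sqcap D|_m\ \equiv\ D.$$

These concepts subsume $D$, so they are satisfiable. Their depths are $n,n+1,\dots,m$, so every step is strict by Lemma 2.2. Replace the last concept by $D$ and the intermediate ones by equivalent members of $M$. By Lemma 2.2 this changes no depth, and we obtain a $\delta$-chain. ■

This already proves that an ideal operator exists.

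**Example 3.3** Let $\mathcal K=\emptyset$, $C=\exists r.A\sqcap\exists r.B$ and $D=\exists r.(A\sqcap B\sqcap\exists r.\exists r.\top)$. The chain has one intermediate concept, namely $C\sqcap D|_2\equiv\exists r.(A\sqcap B\sqcap\exists r.\top)$. □

**Theorem 3.4** *For every finite signature and every knowledge base as in Section 2.1, the operator $\delta^*$ is ideal on the minimal satisfiable concepts.*

**Proof** Finiteness and properness are inherited from $\delta$. Let $D\sqsubset C$ in $M$. By Lemmas 2.1 and 2.2, $D$ has finitely many subsumers in $M$. So there is a longest sequence $C=C_0\sqsupset\dots\sqsupset C_l=D$ in $M$, and no member of $M$ lies strictly between $C_i$ and $C_{i+1}$. The $\delta$-chain from $C_i$ to $C_{i+1}$ given by Proposition 3.2 therefore has a single step. For the same reason, $C_{i+1}$ is maximal in $\delta(C_i)$. Hence the sequence is a $\delta^*$-chain. ■

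### 3.2. The Operator of Lehmann and Haase

As in the original theorem, let $\mathcal K$ now contain only inclusions. Every concept is then satisfiable: add to a model a fresh element that belongs to every concept name and has a loop for every role. So $M$ is the set of all minimal concepts. Lehmann and Haase define

$$\rho^*(C):=\sup\{D\in\delta(C)\mid\text{some $\rho$-chain leads from $\top$ to }D\}$$

for an auxiliary operator $\rho$. We show that the extra condition always holds.

We first restate $\rho$. A name is *directly below* another if it is strictly below it with no name strictly in between. An atom $b$ is *old* at a node $C$ if $c\le b$ for some conjunct $c$ of $C$, and *new* otherwise. For $X\in M$, the set $\rho(X)$ consists of the minimal concepts obtained by one of four operations at a node $C$ of $X$.

- **Label extension.** Add a concept name that is maximal among those new at $C$.
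- **Label refinement.** Add a concept name $A$ that is maximal among those strictly below exactly one name of $C$. Delete the names of $C$ directly above $A$.[^3]
- **Edge refinement.** Replace a conjunct $\exists s.D$ by $\exists r.D$, where $r$ is directly below $s$.
- **Attaching a subtree.** Add an atom found by the following search, which is their Algorithm 1.

The search processes tasks $(D,R)$, starting from $(\top,N_R)$. Within a task it tries each role in $\sup R$. Trying a role $s$ has three possible outcomes.

1. If adding $\exists s.D$ at $C$ leaves $X$ minimal, this atom is *found*.
2. Otherwise, if $\exists s.D\le c$ for a conjunct $c$ of $C$, the role is *dropped*.
3. Otherwise the role is *postponed*, and the roles of $R$ directly below it are also tried.

If the set $R'$ of postponed roles is non-empty, then $(D',R')$ becomes a task for every $D'\in\rho(D)$.

The search need not halt.[^4] We therefore take its value to be the set of atoms it eventually finds. Formally, $\rho$ is the least operator closed under these rules. This agrees with the algorithm whenever the algorithm halts.

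Each operation introduces an atom and removes only atoms above it, so $\rho$ is a downward refinement operator. The only other property we need is the next lemma, which the appendix checks against the definition.

[^3]: The original deletes a set $sh_\uparrow(A)$ that it does not define. We read it as the names directly above $A$, though all names strictly above $A$ would serve equally well. Label extension also requires $A\sqsubset\top$. This always holds, since an isolated unlabelled element can be added to a model.

[^4]: Take $\mathcal K=\emptyset$, a single role $r$, and the node $A$ of $\exists r.A\sqcap\exists r.\exists r.\top$. Every candidate makes the second branch redundant, so $r$ is postponed forever.

**Lemma 3.5** *Let $X,Y\in M$. Then $Y\in\rho(X)$ if $Y$ arises from $X$ by one of the following changes at a node $C$.*

- **(S1)** *A conjunct that is a concept name, or the outer role of a conjunct, is replaced by a name directly below it.*
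- **(S2)** *A concept name is added, and all names directly above it are old at $C$.*
- **(S3)** *An atom $\exists r.D_i$ is added, where $\top=D_0,\dots,D_i$ is a $\rho$-chain, $\exists s.D_i$ is old at $C$ for every $s$ directly above $r$, and $\exists r.D_{i-1}$ is old at $C$ if $i>0$.*

Call such a change between minimal concepts a *local step*. Conditions (S1)–(S3) do not refer to anything in $X$ outside $C$. A local step therefore remains one when performed inside a larger concept, provided that concept is minimal before and after.

**Proposition 3.6** *Every $X\in M$ can be reached from $\top$ by local steps.*

**Proof** We use induction on the number of atom occurrences in $X$. The case $X=\top$ is trivial, so let $X=C\sqcap a$ for an atom $a$. By induction $C$ can be reached. If $a=\exists r.D$, induction also gives local steps $\top=D_0,\dots,D_k=D$, which form a $\rho$-chain by Lemma 3.5.

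The atom $a$ is new at $C$, since $X$ is minimal. Generalise it by the following moves for as long as some move keeps it new:

- replace the concept name, or the outer role, by one directly above it;
- replace the filler $D_j$ by $D_{j-1}$.

The process ends, since names rise in a finite set and the index falls. It yields new atoms $a=a_0\le a_1\le\dots\le a_p$.

Every $C\sqcap a_q$ is minimal. Indeed, $C$ and the filler of $a_q$, if any, are minimal. No conjunct $c$ of $C$ satisfies $c\le a_q$, as $a_q$ is new. None satisfies $a_q\le c$, as this would give $a\le c$.

Every further move would make $a_p$ old, so passing from $C$ to $C\sqcap a_p$ is a step (S2) or (S3). Now undo the moves in reverse order. Each reversal is a step (S1), or the local step from $D_{j-1}$ to $D_j$ performed inside the filler. We arrive at $C\sqcap a$. ■

**Theorem 3.7** (Lehmann and Haase) *For every finite signature and every consistent knowledge base of inclusions between concept names and between role names, the operator $\rho^*$ defined above is ideal on the minimal concepts.*

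**Proof** Lemma 3.5 and Proposition 3.6 give $\rho^*=\delta^*$. Apply Theorem 3.4. ■

**Remark 3.8** The original definitions use the simulation order $\preceq$, which is known to coincide with $\sqsubseteq$. We need not use that fact. Unfolded, $C\preceq D$ says that each conjunct of $D$ lies above a conjunct of $C$, with fillers compared recursively by $\preceq$. For this relation, (F) and Lemma 2.2 follow from the definition by immediate inductions. Our ideality proofs use no other property of the order on complex concepts, so they apply verbatim to $\preceq$. □

## 4. Evaluation of the Proof

The shortest earlier route known to us combines Baader and Morawska (2010) with Kriegel (2018). For the empty knowledge base, it has five steps.

1. Characterise subsumption by simulations, using canonical models.
2. Deduce that a subsumer is no deeper than the concept it subsumes.
3. Deduce that $D\sqsubseteq C$ implies $D|_k\sqsubseteq C$ for $k\ge d(C)$. This bounds the depth of the lower neighbours of $C$, that is, its maximal strict specialisations.
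4. Count the concepts of bounded depth.
5. Use finiteness to descend from $C$ to $D$ through neighbours.

Proposition 3.2 needs only steps 2 and 4. Step 3 disappears because $C\sqcap D|_k$ is subsumed by $C$ by construction. Step 2 is proved directly with one model, so step 1 disappears too. The explicit chain replaces step 5, which returns only in Theorem 3.4, where the operator is restricted to maximal elements.

Removing step 1 is also what makes the extra axioms free. With $domain(r)=A$ we have $\exists r.\top\sqsubseteq A$, although no simulation between the two trees witnesses this. The earlier route would have to adapt step 1, whereas Lemma 2.2 applies as it stands.

Section 3.2 is needed only for the particular operator $\rho^*$. Some such argument is unavoidable, because completeness of $\rho^*$ implies that $\rho$ reaches every concept from $\top$ up to equivalence. We use one induction for names and restrictions together, and we need neither finiteness nor properness of $\rho$.

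We make no claim about running time. The sets $\delta(C)$ can be very large.

## 5. Related Work

The theorem, the depth bound $d(C)+1$ and the use of minimal trees are due to Lehmann and Haase (2009). Their Lemmas 2.5 and 2.6 correspond to our counting statement and, for simulations, to Lemma 2.2. Proposition 3.6 follows their plan of adding one branch at a time. They state the passage from $\rho$ to the ideality of $\rho^*$ without a separate proof. They treat disjointness, domain and range axioms as optimisations outside the theorem.

The structural characterisation of subsumption goes back to Baader et al. (1999). Baader and Morawska (2010, Proposition 3.5) use role depth and counting to exclude infinite ascending chains. The role of neighbours, or covers, in complete refinement operators was studied by van der Laag and Nienhuys-Cheng (1994). The proof of Theorem 3.4 uses both ideas. Taking the product of a model with a path, as in Lemma 2.2, is a standard device in modal logic.

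The closest later work is that of Kriegel (2018; 2021), who describes and computes the neighbours of an $\mathcal{EL}$ concept. We recall from that work the truncation argument in step 3 above, and the description of lower neighbours as conjunctions of $C$ with one further atom. Both attributions are from memory, and we claim neither idea. Our contribution is the explicit chain in Proposition 3.2 and the observation that it makes the structural theory unnecessary.

For $\mathcal{EL}$ without an ontology, ten Cate et al. (2023, Lemmas 2 and 3) obtain ideal operators bounded by size instead of depth. They show that a minimal lower neighbour of a concept of size $n$ has size at most $2n+1$. This result and Kriegel's give finer information than ideality requires. For arbitrary $\mathcal{EL}$ ontologies no ideal operator exists (Kriegel, 2019; see ten Cate et al., 2023, Section 4), so some restriction on the axioms is necessary.

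## 6. Conclusions and Future Work

For finite signatures and the axioms considered here, ideal refinement of satisfiable $\mathcal{EL}$ concepts follows from a count, a model with a counter, and an explicit chain. The argument for $\delta$ and $\delta^*$ uses the form of the axioms only in Lemma 2.2. It therefore extends to any axioms preserved by that construction. We leave open whether an equally short argument yields an operator with few refinements per step.

## A. Appendix

### A.1. Omitted Proofs

**Proof of Lemma 2.1** While some node has two conjuncts $a\le b$, delete $b$. By (F) this preserves equivalence. It also shortens the concept, so it ends in a minimal one.

A minimal concept of depth at most $n$ is a conjunction of distinct atoms. Each is a concept name or has the form $\exists r.D$ with $D$ minimal of depth less than $n$. By induction on $n$ there are finitely many such atoms, and hence finitely many such conjunctions. ■

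**Proof of Lemma 3.5** We use two facts. An atom above an old atom is old. A name strictly above a name $x$ lies above or equals some name directly above $x$.

*(S1)* For roles, this is edge refinement. Suppose a concept name $B$ is replaced by $A$. Since $Y$ is minimal, $B$ is the only name of $C$ above $A$. If some $A'\sqsupset A$ were strictly below a name of $C$, that name would be $B$, and $A$ would not be directly below $B$. So label refinement may add $A$, and it deletes exactly $B$.

*(S2)* The added name is new because $Y$ is minimal, and all names strictly above it are old. This is label extension.

*(S3)* Let $U=\{s\in N_R\mid r\sqsubseteq s\}$. Consider $s\in U$ and $j\le i$ such that $r\sqsubset s$ or $j<i$. The atom $\exists s.D_j$ lies above one of the atoms assumed to be old. So it is old, and adding it destroys minimality. It lies below no conjunct of $C$, since otherwise $\exists r.D_i$ would too, contradicting the minimality of $Y$. Hence $s$ is postponed whenever it is tried with $D_j$.

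It follows that a task $(D_j,R)$ with $j\le i$ and $U\subseteq R$ tries every $s\in U$. We argue by induction down the role hierarchy. If $s$ is maximal in $N_R$, it belongs to $\sup R$. Otherwise it is directly below some $s'\in U$. This role is tried by induction and postponed because $r\sqsubset s'$, so $s$ is tried as well.

If $j<i$, all of $U$ is postponed, which creates a task $(D_{j+1},R')$ with $U\subseteq R'$. Starting from $(D_0,N_R)$, the search thus reaches a task for $D_i$ in which $r$ is tried. Since $Y$ is minimal, $\exists r.D_i$ is found. ■
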